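\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\tE}{\widetilde{\mathbf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\calA}{\mathcal A}
\newcommand{\calP}{\mathcal P}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The critical SK overlap law beyond the complete graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-field Ising spin glasses on $N$ sites whose coupling variances
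are the transition probabilities of a symmetric random walk. Suppose that the
walk satisfies an explicit mixing condition and that the couplings are
Gaussian, or bounded and symmetric. We prove that the overlaps, multiplied by
$N^{1/3}$, have asymptotically the same joint law as in the Gaussian
Sherrington--Kirkpatrick model, throughout the window $\beta=1+O(N^{-1/3})$.
Combined with the theorem of Du and Huang, this gives their Airy$_1$ limit for
the quenched overlap law at $\beta=1$. For the Edwards--Anderson model with
range $W$ on a $d$-dimensional torus of side $L$, the condition holds when
$W\gg L^{1-d/6}$ for $d=1,2$, and when $W\gg L^{1/2}(\log L)^{1/6}$ for
$d=3$. These exponents are sharp: with Gaussian couplings, $\beta=1$ and
$W\ll L^{1-d/6}$, the rescaled overlap tends to zero. The main tool is a
correlation inequality with a cubic term. For Gaussian couplings at $\beta=1$,
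it bounds the overlap tail by $2e^{-cNt^3}$ on every regular graph, without
random matrix theory.
\end{abstract}

\section{The profile comparison and its lattice application}

Du and Huang have determined the critical overlap of the Gaussian
Sherrington--Kirkpatrick (SK) model. It has order $N^{-1/3}$~\cite{DHFree},
and its quenched law on that scale converges to a random measure constructed
from the Airy$_1$ point process~\cite{DHOverlap}. Pei~\cite{Pei} showed that
bounded symmetric couplings give the same limit. All three papers need the
complete graph with equal variances. The first two use rotation invariance,
and the third uses the fact that a sum over all edges is a function of
overlaps. We prove that the law also governs spin glasses with spatial
structure. In dimensions one, two and three we find the exponent of the
interaction range at which it stops doing so at $\beta=1$.

There is a parallel question for the spectral edge of random band matrices.
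Sodin~\cite{Sodin} found the threshold $W=L^{5/6}$ in dimension one, and Liu
and Zou~\cite{LZ} found $W=L^{1-d/6}$ for $d<4$. We obtain the same exponents,
although we use no information about the spectrum of the coupling matrix. The
comparisons between lattice spin glasses and mean-field theory that we know of
concern the free energy or overlaps of order one. See Franz and
Toninelli~\cite{FT} for large range, and~\cite{EAlarge,EAlocal} for large
dimension.

The proof starts from an exact inequality for Gaussian couplings on an
arbitrary graph, Proposition~\ref{prop:correlation}. Its linear part is a
spin-glass analogue of Griffiths's mean-field bound~\cite{Griffiths}, and
follows from gauge symmetry and the Brascamp--Lieb inequality~\cite{BL}. These
two tools are also combined in~\cite{EAlarge,LongRange}, and log-concavity is
central in~\cite{DHFree}. What lets us reach the critical point is an
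additional cubic term. We exploit it by lowering a Laplace parameter along an
interpolation, a device of Guerra and Toninelli~\cite{GT} and of Lata\l a
(see~\cite[Section~1.4]{Talagrand}). We then apply Talagrand's cavity
interpolation~\cite[Section~1.6]{Talagrand} on all spatial scales. The last
step removes the Gaussian assumption by Yu-Ting Chen's fourth-order
cancellation~\cite{Chen}, in the mixture form given by Pei.

Let $V$ be a set of $N\ge2$ sites. A \emph{profile} is a symmetric matrix
$S=(S_{xy})_{x,y\in V}$ with nonnegative entries, row sums one, and
$S_{xx}\le1/2$. For $\beta\ge0$ and $\sigma\in\{-1,1\}^V$, set
\begin{equation}\label{eq:model}
 H(\sigma)=\beta\sum_{\{x,y\}}\sqrt{S_{xy}}\,J_{xy}\sigma_x\sigma_y,
\end{equation}
where the sum is over unordered pairs of distinct sites. The $J_{xy}$ are
independent with a common law $\nu$. We call $\nu$ \emph{$b$-admissible} if it
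is the standard Gaussian law $\gamma$, or if it is symmetric, has variance one
and is supported on $[-b,b]$. The disorder expectation is $\E_{S,\nu}$, and
$\av{\cdot}$ averages independent samples $\sigma^1,\sigma^2,\ldots$ from the
measure proportional to $e^H$. Put
\[
 R_{\ell\ell'}=\frac1N\sum_x\sigma_x^\ell\sigma_x^{\ell'},\qquad
 Q_{\ell\ell'}=N^{1/3}R_{\ell\ell'}.
\]
The SK model is the case $S=\Pi$, where $\Pi_{xy}=1/N$. We measure the
distance from $S$ to $\Pi$ by
\begin{equation}\label{eq:Theta}
 \Theta(S)=N\sum_{n\ge1}n^2p_n^2,\qquad
 p_n=\max_{x,y}\left|(S^n)_{xy}-\frac1N\right|.
\end{equation}

\begin{theorem}[Profile comparison]\label{thm:comparison}
For every integer $r\ge2$ and all $b,B\ge1$ there are $\Theta_0>0$ and
$C<\infty$ with the following property. Let $S$ be a profile with
$\Theta(S)\le\Theta_0$, let $\nu$ be $b$-admissible, and let
$|\beta^2-1|\le BN^{-1/3}$. Then every $C^2$ function $F$ of
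$Q=(Q_{\ell\ell'})_{\ell<\ell'\le r}$ satisfies
\begin{equation}\label{eq:comparison}
 \bigl|\E_{S,\nu}\av{F(Q)}-\E_{\Pi,\gamma}\av{F(Q)}\bigr|
 \le C\|F\|_{C^2}\bigl(\Theta(S)^{1/3}+N^{-2/3}\bigr),
\end{equation}
with both models at inverse temperature $\beta$. Moreover,
\begin{equation}\label{eq:exponential}
 \E_{S,\nu}\av{e^{|Q_{12}|}}\le C.
\end{equation}
\end{theorem}

Here $\|F\|_{C^2}$ is the largest supremum norm of a partial derivative of
order at most two. The condition $\Theta(S)\to0$ forces the entries of $S$ to
be $o(N^{-1/2})$ and the walk to mix in $o(N^{1/3})$ steps. It requires
neither transitivity nor positive definiteness. For example, let $S$ be the
transition matrix of simple random walk on a $D$-regular graph, with
nontrivial eigenvalues in $[-\lambda,\lambda]$ for a fixed $\lambda<1$. Then
$p_1\le1/D$ and $p_n\le\lambda^{n-2}/D$ for $n\ge2$, so $D\gg\sqrt N$
suffices. For $S=\Pi$ we have $\Theta=0$, and~\eqref{eq:comparison} has the
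rate obtained in~\cite{Pei} at $\beta=1$.

The upper bound on the size of the overlap needs no mixing assumption.

\begin{theorem}[Cubic overlap tail]\label{thm:tail}
There are absolute constants $c,C>0$ such that, for every profile $S$, every
$\beta^2\in[1/2,2]$ and every $t\ge0$,
\begin{equation}\label{eq:tail}
 \E_{S,\gamma}\av{\one\{|R_{12}|\ge C(\beta^2-1)_++t\}}\le2e^{-cNt^3}.
\end{equation}
\end{theorem}

For the SK model at $\beta=1$, this contains the upper bound conjectured by
Talagrand. Du and Huang proved that bound with the tail $2e^{-cN^{1/3}t}$, and
gave a heuristic for cubic decay~\cite[Theorem~1.5 and Eq.~(2.13)]{DHFree}.
Cheng, Liu, Shao and Xu~\cite[Section~3.1]{CLSX} proved a cubic estimate with
a polynomial prefactor for the spherical model just below the critical
temperature. Both arguments use the GOE edge. Ours occupies
Section~\ref{sec:correlation}.

We turn to limit laws. Let $\mu_N=\av{\delta_{Q_{12}}}$ be the quenched law of
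the rescaled overlap. Write $\mathsf W_p$ for the Wasserstein distances
between laws on $\R$, and $\mathcal W_2$ for the Wasserstein-2 distance
between laws on the metric space $(\calP_2(\R),\mathsf W_2)$. We use the
following result of Du and
Huang~\cite[Theorem~1.1(a) and Corollary~1.2]{DHOverlap}. There is a random
measure $\mathfrak P$, an explicit function of the Airy$_1$ point process,
such that $0<\E\int x^2\,\mathfrak P(dx)<\infty$ and
\begin{equation}\label{eq:DH}
 \mathcal W_2\bigl(\Law(\mu_N),\Law(\mathfrak P)\bigr)\longrightarrow0
\end{equation}
for $S=\Pi$, $\nu=\gamma$ and $\beta=1$. It enters only in
Corollary~\ref{cor:limit} and Theorem~\ref{thm:torus}(a).

\begin{corollary}[Critical limit]\label{cor:limit}
Fix a $b$-admissible law $\nu$, let $\beta=1$, and let $S_N$ be profiles with
$N\to\infty$ and $\Theta(S_N)\to0$. Then~\eqref{eq:DH} holds for the
model~\eqref{eq:model}. The law of the rescaled spin-glass susceptibility
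$N^{-4/3}\sum_{x,y}\av{\sigma_x\sigma_y}^2$ converges to that of
$\int x^2\,\mathfrak P(dx)$ in $\mathsf W_p$ for every finite $p\ge1$.
\end{corollary}

Our main application is the Edwards--Anderson model with range $W$. For
integers $1\le W<L/2$, take
\begin{equation}\label{eq:band}
 V=(\Z/L\Z)^d,\qquad N=L^d,\qquad
 S_{xy}=\frac{\one\{|x-y|_\infty\le W\}}{(2W+1)^d},
\end{equation}
with periodic distance. The notation $f\gg g$ means $f/g\to\infty$.

\begin{theorem}[Range threshold]\label{thm:torus}
Consider~\eqref{eq:band} at $\beta=1$, with $d$ fixed and $L\to\infty$.
\begin{enumerate}
\item[(a)] The conclusions of Corollary~\ref{cor:limit} hold for every fixed
$b$-admissible $\nu$ if
\[
 W\gg L^{5/6}\ \ (d=1),\qquad W\gg L^{2/3}\ \ (d=2),\qquad
 W\gg L^{1/2}(\log L)^{1/6}\ \ (d=3),
\]
or if $d\ge4$ and $W\gg L^{1/2}$.
\item[(b)] If $d\le5$ and $W\ll L^{1-d/6}$, then
$N^{2/3}\E_{S,\gamma}\av{R_{12}^2}\to0$. Thus, for Gaussian couplings,
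$\mu_N$ converges to $\delta_0$ in probability and~\eqref{eq:DH} fails.
\end{enumerate}
\end{theorem}

The two parts match for $d=1,2$, and match up to the factor $(\log L)^{1/6}$
for $d=3$. They leave a polynomial gap for $d\ge4$. We do not describe the
crossover $W\asymp L^{1-d/6}$. Part~(b) concerns $\beta=1$ and makes no
assertion about shifted temperatures.

Section~\ref{sec:correlation} proves the correlation inequality and
Theorem~\ref{thm:tail}. Section~\ref{sec:cavity} bounds the overlap and its
nonlinear correction after $n$ steps of smoothing by the walk.
Sections~\ref{sec:profile} and~\ref{sec:law} change the profile and then the
coupling law, which proves Theorem~\ref{thm:comparison}. The last two sections
prove Corollary~\ref{cor:limit} and Theorem~\ref{thm:torus}.

\section{A correlation inequality and cubic tails}\label{sec:correlation}

Until Section~\ref{sec:law} the couplings are Gaussian. In this section we
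also allow Gaussian fields. For a symmetric matrix $K$ and a vector $v$, both
with nonnegative entries, let
\[
 H(\sigma)=\sum_{\{x,y\}}\sqrt{K_{xy}}\,g_{xy}\sigma_x\sigma_y
 +\sum_x\sqrt{v_x}\,g_x\sigma_x,
\]
with independent standard Gaussian $g_{xy},g_x$. We abbreviate
$\EE=\E\av{\cdot}$ and write $\|\cdot\|_p$ for the norm in $L^p(\EE)$. For
vectors indexed by $V$, the inner product is $(\cdot,\cdot)$ and the norms are
$|\cdot|_p$. A matrix $A$ with its diagonal set to zero is denoted $A^\circ$.
For a pair of replicas $\alpha=\{\ell,\ell'\}$, put
\[
 \tau_x^\alpha=\sigma_x^\ell\sigma_x^{\ell'},\qquad
 q_x^\alpha=v_x+(K^\circ\tau^\alpha)_x .
\]
We write $\tau=\tau^{12}$, and $\tau_A,\sigma_A$ for products over
$A\subseteq V$. Then
\begin{equation}\label{eq:positivity}
 \EE\tau_A=\E\av{\sigma_A}^2\ge0 .
\end{equation}
Hence the expectation of a power series in $\tau$ is nondecreasing in each
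coefficient. We call this fact \emph{positivity}.

We use the standard Gaussian differentiation
formula~\cite[Sections~1.4 and~1.6]{Talagrand}. If $K$ and $v$ depend linearly
on $t$, and $X^{\ell\ell'}=\frac d{dt}\E H(\sigma^\ell)H(\sigma^{\ell'})$,
then every deterministic function $G$ of $r$ replicas satisfies
\begin{equation}\label{eq:ibp}
 \frac d{dt}\EE G=\sum_\alpha c_\alpha\EE[GX^\alpha]
 :=\EE\Bigl[G\Bigl(\sum_{\ell<\ell'\le r}X^{\ell\ell'}
 -r\sum_{\ell\le r}X^{\ell,r+1}+\frac{r(r+1)}2X^{r+1,r+2}\Bigr)\Bigr].
\end{equation}
Note that $\sum_\alpha c_\alpha=0$.

\subsection{The inequality}

\begin{proposition}[Mean-field bound with a cubic term]\label{prop:correlation}
Suppose that $v_x+\sum_{y\ne x}K_{xy}\le4$, and put $c_0=1/96$. For every
$A\subseteq V\setminus\{x\}$,
\begin{equation}\label{eq:correlation}
 \EE[\tau_A\tau_x]+c_0\EE[\tau_A\,q_x^{13}q_x^{23}]\le\EE[\tau_A\,q_x^{12}].
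\end{equation}
\end{proposition}

\begin{proof}
Condition on all Gaussian variables except $g=(g_x,(g_{xy})_{y\ne x})$. The
spin $\sigma_x$ enters $H$ only through $\sigma_x\,g\cdot\xi$, where
\[
 \xi=\bigl(\sqrt{v_x},(\sqrt{K_{xy}}\,\sigma_y)_{y\ne x}\bigr),\qquad
 |\xi|^2\le4,\qquad \xi^\ell\cdot\xi^{\ell'}=q_x^{\ell\ell'}.
\]
Let $Z(g)$ be the partition function, multiplied by the constant that makes
$\pi(dg)=Z(g)^{-2}\gamma^{\otimes N}(dg)$ a probability measure. Put
\[
 Y=Z\av{\sigma_x\sigma_A},\qquad m=\nabla\log Z=\av{\sigma_x\xi},\qquad
 \Sigma=\av{\xi\xi^{\mathsf T}},\qquad
 \Gamma=\nabla^2\log Z=\Sigma-mm^{\mathsf T}.
\]
Then $0\le\Gamma\le\Sigma\le4I$. Flipping $\sigma_x$ shows that $Z$ is even
and that $Y$ and $m$ are odd. Since $\nabla Y=Z\av{\sigma_A\xi}$, the
conditional form of~\eqref{eq:correlation} is
\begin{equation}\label{eq:conditional}
 \pi(Y^2)+c_0\,\pi(\nabla Y\cdot\Sigma\nabla Y)\le\pi(|\nabla Y|^2).
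\end{equation}

The potential of $\pi$ has Hessian $I+2\Gamma\ge I$. By~\cite{BL}, $\pi$
satisfies the Poincar\'e inequality with constant one. Applied to $Y$, this
already gives~\eqref{eq:conditional} without its middle term. To recover that
term we estimate the deficit.

Let $\mathcal L=-\Delta+(g+2m)\cdot\nabla$. For $\varphi\in C_c^\infty$ and
$u=\nabla\varphi$, integration by parts gives
$\pi(Y\mathcal L\varphi)=\pi(\nabla Y\cdot u)$ and Bochner's identity
\[
 \pi((\mathcal L\varphi)^2)=\pi(|\nabla u|^2+|u|^2+2u\cdot\Gamma u).
\]
Therefore
\begin{equation}\label{eq:deficit}
 \delta:=\pi\bigl(|\nabla Y-u|^2+|\nabla u|^2+2u\cdot\Gamma u\bigr)
 =\pi(|\nabla Y|^2)-\pi(Y^2)+\pi\bigl((Y-\mathcal L\varphi)^2\bigr).
\end{equation}
Let $\bar u=\pi(u)$. The Poincar\'e inequality gives
$\pi(|u-\bar u|^2)\le\pi(|\nabla u|^2)$, and so
\[
 \pi(|\nabla Y-\bar u|^2)\le2\delta,\qquad
 \pi(\bar u\cdot\Gamma\bar u)
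 \le2\pi(u\cdot\Gamma u)+8\pi(|u-\bar u|^2)\le8\delta .
\]
The function $\bar u\cdot m$ is odd and has gradient $\Gamma\bar u$. A second
use of the Poincar\'e inequality gives
$\pi((\bar u\cdot m)^2)\le\pi(|\Gamma\bar u|^2)\le32\delta$. Hence
$\pi(\bar u\cdot\Sigma\bar u)\le40\delta$, and
\[
 \pi(\nabla Y\cdot\Sigma\nabla Y)
 \le2\pi(\bar u\cdot\Sigma\bar u)+8\pi(|\nabla Y-\bar u|^2)\le96\delta .
\]
Finally, $\mathcal L(C_c^\infty)$ is dense in the mean-zero subspace of
$L^2(\pi)$, because $\mathcal L$ is essentially self-adjoint and has a
spectral gap. (See~\cite{CFM} for this fact and for this use of Bochner's
identity.) Since $\pi(Y)=0$, the last term of~\eqref{eq:deficit} can be made
arbitrarily small. This proves~\eqref{eq:conditional}.
\end{proof}

Let $\Phi$ be an entire power series in $(\tau_y)_{y\in V}$ with nonnegative
coefficients, and let $\partial_x\Phi$ be its derivative in $\tau_x$. Then
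\begin{equation}\label{eq:series}
 \EE[\Phi\tau_x]+c_0\EE[\Phi\,q_x^{13}q_x^{23}]
 \le\EE[\Phi\,q_x^{12}]+\EE[\partial_x\Phi].
\end{equation}
It suffices to check this for monomials. If the degree in $\tau_x$ is even,
use~\eqref{eq:correlation} and $\EE[\partial_x\Phi]\ge0$. If it is odd, then
$\EE[\Phi\tau_x]\le\EE[\partial_x\Phi]$, while $\Sigma\le4I$ gives
$\EE[\Phi q_x^{13}q_x^{23}]\le4\EE[\Phi q_x^{12}]$.

The bilinear form
$(f,f')\mapsto\EE[\Phi f(\sigma^1,\sigma^3)f'(\sigma^2,\sigma^3)]$ is
symmetric and positive semidefinite, as one again sees on monomials. Thus the
cubic term is nonnegative, and
\begin{equation}\label{eq:CS}
 \EE[\Phi\,q_x^{13}]^2\le\EE[\Phi]\;\EE[\Phi\,q_x^{13}q_x^{23}].
\end{equation}
When $v=0$, dropping the cubic term and using positivity gives
\begin{equation}\label{eq:linear}
 \EE[\Phi\tau_x]\le\EE[\Phi\,(K\tau)_x]+\EE[\partial_x\Phi].
\end{equation}

\subsection{Trading a Laplace parameter for a random field}

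\begin{lemma}[Laplace bound]\label{lem:laplace}
Let $K=\beta^2S$, where $S$ is a profile and $\beta^2\in[1/2,2]$, and put
$\epsilon=(\beta^2-1)_+$. Let $U\subseteq V$, and assume that $U=V$ or
$\epsilon=0$. Set $w=K^\circ\one_U$. If $\lambda>0$ and $0\le v\le\lambda w$,
then
\[
 \log\EE e^{\lambda(w,\tau)}\le C|U|\lambda(\sqrt\lambda+\epsilon)
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
We have $w_x\le2$ and $|w|_1\le2|U|$, so the claim is trivial for
$\lambda>1/4$. Assume $\lambda\le1/4$ and put $X^\alpha=(w,\tau^\alpha)$. For
$0\le t\le2\lambda$, give the fields the variances $v+tw$. The hypothesis of
Proposition~\ref{prop:correlation} then holds at every site. Let
\[
 \Phi=e^{(\lambda-t/2)X^{12}},\qquad \psi(t)=\log\EE\Phi,\qquad
 \tE G=\frac{\EE[\Phi G]}{\EE\Phi},\qquad y=\tE X^{12}\ge0 .
\]
By~\eqref{eq:ibp} and $\av{X^{34}}\ge0$,
\begin{equation}\label{eq:psi}
 \psi'(t)=\tE[X^{12}-4X^{13}+3X^{34}]-\frac y2\ge\frac y2-4\tE X^{13}.
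\end{equation}
Sum~\eqref{eq:series} over all $x\in V$. The column sums of $K^\circ$ are at
most $1+\epsilon$, and $\tE\tau_x\ge0$. Together with~\eqref{eq:CS}, this
gives
\[
 c_0\sum_x(\tE q_x^{13})^2
 \le|v+tw|_1+\lambda|w|_1+\epsilon\sum_x\tE\tau_x
 \le8\lambda|U|+4\epsilon y .
\]
In the last step we used $w_x\ge1/4$ when $U=V$. Since
$X^{13}\le\sum_{x\in U}q_x^{13}$, Cauchy--Schwarz yields
\[
 \tE X^{13}\le C|U|\sqrt\lambda+C\sqrt{|U|\epsilon y}
 \le\frac y8+C'|U|(\sqrt\lambda+\epsilon).
\]
By~\eqref{eq:psi}, $\psi'\ge-4C'|U|(\sqrt\lambda+\epsilon)$. Integrate over
$[0,2\lambda]$ and use $\psi(2\lambda)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Take $U=V$, so that $w_x\ge1/4$. By positivity,
\[
 \EE e^{\lambda N|R_{12}|}\le2\EE\cosh(\lambda NR_{12})
 \le2\EE e^{4\lambda(w,\tau)}.
\]
Lemma~\ref{lem:laplace} therefore gives
\begin{equation}\label{eq:laplace}
 \EE e^{\lambda N|R_{12}|}\le2e^{CN\lambda(\sqrt\lambda+\epsilon)}
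 \qquad\text{whenever }\max_xv_x\le\lambda .
\end{equation}
Set $v=0$ and apply Markov's inequality with $\lambda=(t/2C)^2$.
\end{proof}

\section{Smoothed overlaps and the cavity equation}\label{sec:cavity}

Fix a profile $S$ with $\Theta=\Theta(S)\le1$, and let
$|\beta^2-1|\le BN^{-1/3}$. Theorem~\ref{thm:comparison} is trivial for
bounded $N$, so we assume that $N$ is large in terms of $r,b,B$. In
Sections~\ref{sec:cavity}--\ref{sec:law}, the constants in $C$, $O(\cdot)$ and
$\lesssim$ depend only on these three parameters. For $0\le s\le1$ put
\[
 P=S-\Pi,\qquad M=\Pi+sP,\qquad K=\beta^2M,\qquad v=0,\qquad
 \phi^\alpha=M\tau^\alpha .
\]
Then $M$ is a profile. For $n\ge1$ we have $P^n=S^n-\Pi$, $M^n=\Pi+s^nP^n$ and
$MP^n=P^nM=sP^{n+1}$. All estimates below are uniform in $s$.

\subsection{Scales}

The sequence $p_n$ is nonincreasing, since $P^{n+1}=SP^n$. In particular,
\begin{equation}\label{eq:pn}
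 Nn^3p_n^2\le3\Theta .
\end{equation}
We replace $np_n$ by a regular majorant, in the manner of the frequency
envelopes of~\cite{Tao}:
\[
 \rho_n^2=\sup_{k\ge1}\,kp_k\min\{(k/n)^{2/5},(k/n)^{3/5}\}.
\]
For $m\le n$, it satisfies
\begin{equation}\label{eq:envelope}
 p_n\le\frac{\rho_n^2}n,\qquad
 \Bigl(\frac nm\Bigr)^{2/5}\rho_n^2\le\rho_m^2
 \le\Bigl(\frac nm\Bigr)^{3/5}\rho_n^2,\qquad
 N\sum_{k\ge1}\rho_k^4\lesssim\Theta .
\end{equation}
The first two statements are immediate. For the third, monotonicity of $p_k$
gives
\[
 n\rho_n^4=\sup_kk^3p_k^2\min\{k/n,n/k\}^{1/5}
 \lesssim\sum_jj^2p_j^2\min\{j/n,n/j\}^{1/5};
\]
now divide by $n$ and sum over $n$. Since $\rho_n$ is nonincreasing, it
follows that $\rho_n\lesssim(\Theta/Nn)^{1/4}$. Define
\[
 \zeta=N^{-1/3},\qquad a_n=\rho_n+\zeta,\qquad
 e_n=\frac{\rho_n^2}n+\frac1N,\qquad h_n=\min\{1,Np_n\}.
\]
These sequences are nonincreasing, and $a_m\le(n/m)^{3/10}a_n$ for $m\le n$.
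Also $a_1\lesssim N^{-1/4}$. Consequently, for all $n$ and $j=1,2,3$,
\begin{equation}\label{eq:scales}
 \sum_{m\le n}a_m^j\lesssim na_n^j,\qquad a_1^2\lesssim\zeta,\qquad
 a_1^3\lesssim\zeta^2,\qquad e_n\le a_n^2,\qquad a_1e_n\lesssim a_n^3 .
\end{equation}
For $n\le N^{1/3}$ we have in addition
\begin{equation}\label{eq:short}
 na_n\lesssim1,\qquad ne_n\le a_n^2,\qquad\sum_{m\le n}e_m\lesssim a_1^2 .
\end{equation}

The averaging weights at scale $n$ are
\[
 \calA_n=\{w\in\R^V:\ |w|_1\le2,\ |w|_\infty\le e_n\}.
\]
These sets decrease with $n$ and are mapped into themselves by $M$. The rows
of $M^n$ belong to $\calA_n$, and the rows of $P^n$ belong to $h_n\calA_n$.

\begin{lemma}[Linear averages]\label{lem:linear}
For $w\in\calA_n$ and $p\ge1$, we have $\|(w,\tau)\|_p\lesssim\sqrt p\,a_n$.
\end{lemma}

\begin{proof}
We may assume that $p$ is an even integer and then, by positivity, that
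$w\ge0$. Put $X=(w,\tau)$ and $u_x=\EE[X^{p-1}\tau_x]\ge0$.
Inequality~\eqref{eq:linear} reads $u\le Ku+(p-1)\EE[X^{p-2}]\,w$. Iterate it
$t=\lceil N^{1/3}\rceil$ times. Since $\beta^{2j}\lesssim1$ for $j\le t$,
\[
 \EE X^p=(w,u)\lesssim p\,\EE[X^{p-2}]\sum_{0\le j<t}(w,M^jw)+(M^tw,u).
\]
We have $(w,M^jw)\le2e_n$ for $j<n$, and $(w,M^jw)\le4e_j$ for $j\ge n$.
By~\eqref{eq:envelope}, the sum is $O(\rho_n^2+t/N)=O(a_n^2)$. The entries of
$M^tw$ are at most $2e_t\lesssim1/N$, so
$(M^tw,u)\lesssim\EE[X^{p-1}R_{12}]$. Thus
\[
 \|X\|_p^2\lesssim pa_n^2+\|R_{12}\|_p\|X\|_p .
\]
Theorem~\ref{thm:tail} gives $\|R_{12}\|_p\lesssim p^{1/3}\zeta$, which
finishes the proof.
\end{proof}

\subsection{The cavity equation}

We regard an observable $D$ of $r$ replicas as a $C^2$ function of separate
real variables $\tau_y^\alpha\in[-1,1]$, with partial derivatives
$\partial_y^\alpha$. For $j=0,1,2$, let $[D]_{x,j}$ be the largest absolute
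value of a $j$th-order partial derivative of $D$ in the variables at site $x$,
maximized over the values of those variables. It is a function of the spins at
the other sites. If $w\in\calA_n$, then
$[(w,\tau)]_{x,0}\le|(w,\tau)|+2e_n$, so this supremum also obeys the bound of
Lemma~\ref{lem:linear}.

\begin{lemma}[Cavity equation]\label{lem:cavity}
Let $\alpha=\{\ell,\ell'\}\subseteq\{1,\ldots,r\}$. There are numbers
$c_{\alpha,k}$, depending only on $r,\alpha,k$, such that, with
\[
 f_x^\alpha=\beta^4\sum_{k\le r+2,\ k\notin\alpha}
 c_{\alpha,k}\,\phi_x^{\ell k}\phi_x^{\ell'k},
\]
every observable $D$ of $r$ replicas satisfies
\begin{multline}\label{eq:cavity}
 \EE\bigl[((I-K)\tau^\alpha)_xD\bigr]
 =\EE[\partial_x^\alpha D]+\EE[f_x^\alpha D]\\
 +O\bigl(a_1^3\|[D]_{x,0}\|_{6/5}+a_1\|[D]_{x,1}\|_{6/5}
 +\|[D]_{x,2}\|_{6/5}\bigr).
\end{multline}
\end{lemma}

\begin{proof}
Let $\EE_t$ refer to the model in which the variances of the couplings at $x$
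are multiplied by $t\in[0,1]$. Formula~\eqref{eq:ibp} applies with
$X^{\alpha'}=\tau_x^{\alpha'}q_x^{\alpha'}$. Since $|q_x^{\alpha'}|\le2$,
Gronwall's inequality gives $\EE_tG\lesssim\EE G$ for every $G\ge0$ that
depends on a bounded number of replicas. Under $\EE_0$ the spins at $x$ are
independent fair signs, independent of everything else.

Let $\bar q$ be the largest of the $|q_x^{\alpha'}|$ over pairs in
$\{1,\ldots,r+8\}$. Lemma~\ref{lem:linear} gives
$\|\bar q\|_{18}\lesssim a_1$. If $G$ does not depend on the spins at $x$,
Taylor expansion at $t=0$ gives
\begin{align}
 \EE G&=\EE_0G+O(\EE[|G|\bar q^2]),\label{eq:cav0}\\
 \EE[\tau_x^\alpha\tau_x^{\alpha'}G]&=O(\EE[|G|\bar q])
 \qquad(\alpha'\ne\alpha),\label{eq:cav2}\\
 \EE[\tau_x^\alpha G]&=\EE_0\Bigl[\Bigl(q_x^\alpha
 +\sum_kc_{\alpha,k}q_x^{\ell k}q_x^{\ell'k}\Bigr)G\Bigr]
 +O(\EE[|G|\bar q^3]).\label{eq:cav1}
\end{align}
Here $G$ depends on $r$ replicas, or on up to $r+2$ in~\eqref{eq:cav0}.
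For~\eqref{eq:cav1}, note that $\tau_x^\alpha\tau_x^{\alpha'}$ has nonzero
$\EE_0$-mean only if $\alpha'=\alpha$, and that $c_\alpha=1$. Likewise
$\tau_x^\alpha\tau_x^{\alpha'}\tau_x^{\alpha''}$ has nonzero mean only if the
three pairs form a triangle.

By~\eqref{eq:cav0}, we can replace $\EE_0$ by $\EE$ in~\eqref{eq:cav1}. Next
replace each $q_x^{\alpha'}$ by
$\beta^2\phi_x^{\alpha'}=q_x^{\alpha'}+K_{xx}\tau_x^{\alpha'}$. We have
$K_{xx}\lesssim a_1^2$, and $\EE[\tau_x^\alpha G]=O(\EE[|G|\bar q])$
by~\eqref{eq:cav1}. H\"older's inequality therefore gives
\begin{equation}\label{eq:cav3}
 \EE[\tau_x^\alpha G]=\EE[((K\tau^\alpha)_x+f_x^\alpha)G]
 +O(a_1^3\|G\|_{6/5}).
\end{equation}
Let a superscript $0$ mean that all variables at $x$ are set to zero. Then
\[
 D=D^0+\sum_{\alpha'}\tau_x^{\alpha'}(\partial_x^{\alpha'}D)^0+O([D]_{x,2}).
\]
Multiply by $\tau_x^\alpha$ and take expectations. Use~\eqref{eq:cav3} for the
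first term and~\eqref{eq:cav2} for the terms with $\alpha'\ne\alpha$. The term
$\alpha'=\alpha$ gives $\EE(\partial_x^\alpha D)^0$. Finally, remove the
superscripts using $|D-D^0|\lesssim[D]_{x,1}$ and
$|\partial_x^\alpha D-(\partial_x^\alpha D)^0|\lesssim[D]_{x,2}$.
\end{proof}

We refer to the three parts of the right side of~\eqref{eq:cavity} as the
derivative, the force and the remainder. The identity also holds with $I-M$ in
place of $I-K$, provided that $f^\alpha$ is replaced by
\[
 \hat f^\alpha=f^\alpha+(\beta^2-1)\phi^\alpha .
\]

\subsection{Averaging the force}

At a single site the force is $O(a_1^2)$. We need the stronger fact that its
average at scale $n$ is $O(a_n^2)$, as though each of its two factors had been
averaged separately.

\begin{lemma}[Quadratic averages]\label{lem:force}
For $n\ge1$ and $w\in\calA_n$,
\[
 \Bigl\|\sum_zw_z\phi_z^{13}\phi_z^{23}\Bigr\|_4\lesssim a_n^2,
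 \qquad\text{and hence}\qquad\|(w,\hat f^\alpha)\|_4\lesssim a_n^2 .
\]
\end{lemma}

\begin{proof}
The second bound follows from the first, replica symmetry,
Lemma~\ref{lem:linear} and $|\beta^2-1|\le B\zeta$. We prove the first by
induction on $n$, giving up a little integrability at each step.

Let $T=\lfloor\kappa N^{1/3}\rfloor$, where $\kappa\in(0,1]$ will be chosen at
the end. Until then no constant depends on $\kappa$. For $1\le n\le T$, put
\[
 u_n=5-\frac nT\in[4,5],\qquad
 y_n=a_n^2+\sup_{w\in\calA_n}
 \Bigl\|\sum_zw_z\phi_z^{13}\phi_z^{23}\Bigr\|_{u_n}.
\]
Fix $n\le T$ and $w\in\calA_n$, write $u=u_n$, and define
\[
 X_{ij}=\sum_zw_z(M^i\tau^{13})_z(M^j\tau^{23})_z,\qquad X=X_{11},\qquad
 \Psi=X|X|^{u-2},\qquad\Lambda=\|X\|_u+a_n^2 .
\]
Since $\sum_z|w_z|M_{zx}\le e_n$, we have $\|[X]_{x,1}\|_u\lesssim e_na_1$ and
$[X]_{x,2}\le e_na_1^2$. In particular $\|[X]_{x,0}\|_u\lesssim\Lambda$. Also
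$e_n\le\Lambda/n$ by~\eqref{eq:short}. The chain rule and $u/(u-1)\ge5/4$ give
\begin{equation}\label{eq:Psi}
 \|[\Psi]_{x,0}\|_{5/4}\lesssim\Lambda^{u-1},\qquad
 \|[\Psi]_{x,k}\|_{5/4}\lesssim\Lambda^{u-1}a_1^k/n\quad(k=1,2).
\end{equation}

We estimate $\|X\|_u^u=\EE[\Psi X_{11}]$ by moving from $X_{11}$ to $X_{nn}$,
raising the two indices alternately. Lemma~\ref{lem:linear} gives
$|\EE[\Psi X_{nn}]|\lesssim\Lambda^{u-1}a_n^2$. Up to exchanging replicas $1$
and $2$, each step has the form
\[
 X_{ij}-X_{i+1,j}=\sum_x((I-M)\tau^{13})_xD_x,\qquad
 D_x=\sum_zw_z(M^i)_{zx}(M^j\tau^{23})_z,
\]
with $1\le i<n$ and $j\in\{i,i+1\}$. Put $\bar w_x=\sum_z|w_z|(M^i)_{zx}$, so
that $|\bar w|_1\le2$. Then
\[
 \|[D_x]_{x,0}\|_{30}\lesssim\bar w_xa_i,\qquad
 [D_x]_{x,1}\le\bar w_xe_i,\qquad[D_x]_{x,2}=0 .
\]
Apply Lemma~\ref{lem:cavity}, in its form with $I-M$, to $\Psi D_x$, and sum
over $x$.

\emph{Remainder.} By~\eqref{eq:Psi}, it is
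$O\bigl(\Lambda^{u-1}(a_1^3a_i+a_1e_i+a_1^2a_i/n)\bigr)$.
By~\eqref{eq:scales} and~\eqref{eq:short}, its sum over $i<n$ is at most a
constant times
\[
 \Lambda^{u-1}(a_1^3\,na_n+a_1^3+a_1^2a_n)\lesssim\Lambda^{u-1}a_n^2 .
\]

\emph{Derivative.} The factor $D_x$ does not involve $\tau^{13}$, and
\[
 \sum_xD_x\partial_x^{13}\Psi=(u-1)|X|^{u-2}\sum_zw_z(M^j\tau^{23})_z
 \sum_{z'}(M^{i+1})_{zz'}w_{z'}\phi_{z'}^{23}.
\]
The inner sum equals $(w',\tau^{23})$ with $|w'_y|\le e_n(M^{i+2})_{zy}$, so
$w'\in e_n\calA_i$. The expectation is therefore $O(\Lambda^{u-2}e_na_i^2)$.
Its sum over $i<n$ is $O(\Lambda^{u-1}a_n^2)$.

\emph{Force.} This term equals
$\sum_zw_z\EE[\Psi\,(M^i\hat f^{13})_z(M^j\tau^{23})_z]$. The rows of $M^i$
lie in $\calA_i$, so $\|(M^i\hat f^{13})_z\|_{u_i}\lesssim y_i$. Apply
H\"older's inequality with exponents $u/(u-1)$, $u_i$ and $p$, where
\[
 \frac1p=\frac1{u_n}-\frac1{u_i}\ge\frac{n-i}{25T}.
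\]
By Lemma~\ref{lem:linear}, the force is
$O\bigl(\Lambda^{u-1}y_ia_i\sqrt{T/(n-i)}\bigr)$.

We have $\Lambda^u\lesssim\|X\|_u^u+\Lambda^{u-1}a_n^2$. Adding the estimates,
dividing by $\Lambda^{u-1}$ and maximizing over $w$ gives
\begin{equation}\label{eq:volterra}
 y_n\le C_1a_n^2+C_1\sum_{i<n}y_ia_i\sqrt{\frac T{n-i}} .
\end{equation}
Using $a_i\le(n/i)^{3/10}a_n$ and $a_n\lesssim(Nn)^{-1/4}+\zeta$, we find
\[
 \sum_{i<n}a_i^3\sqrt{\frac T{n-i}}\lesssim a_n^3\sqrt{Tn}
 \lesssim\kappa^{3/4}a_n^2 .
\]
For a sufficiently small constant $\kappa$, induction in~\eqref{eq:volterra}
gives $y_n\le2C_1a_n^2$ for all $n\le T$. For $n>T$, use
$\calA_n\subseteq\calA_T$ and $a_T\lesssim\zeta\le a_n$.
\end{proof}

\section{Interpolation of the profile}\label{sec:profile}

Let $F=F(Q)$ with $\|F\|_{C^2}\le1$. Since
$Q_\alpha=\zeta^2\sum_y\tau_y^\alpha$, we have $[F]_{x,j}\le\zeta^{2j}$.
Formula~\eqref{eq:ibp} gives
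\begin{equation}\label{eq:ds}
 \frac d{ds}\EE F=\frac{\beta^2}2\sum_\alpha
 c_\alpha\EE[F\,(\tau^\alpha,P\tau^\alpha)],
\end{equation}
where the diagonal of $P$ makes no contribution because
$\sum_\alpha c_\alpha=0$. The individual terms can diverge with $N$. One use
of the cavity equation turns each of them into a constant multiple of $\EE F$,
which cancels in the sum, plus cubic forms. A second use bounds the cubic
forms.

For three distinct pairs $\alpha_1,\alpha_2,\alpha_3$ in $\{1,\ldots,r+4\}$,
write
\[
 \Delta(A_1,A_2,A_3)=\EE\Bigl[F\sum_z(A_1\tau^{\alpha_1})_z
 (A_2\tau^{\alpha_2})_z(A_3\tau^{\alpha_3})_z\Bigr].
\]

\begin{lemma}[Cubic forms]\label{lem:cubic}
For every $m\ge1$,
\[
 |\Delta(P^m,M,M)|\lesssim Nmh_ma_m^4+N\sum_{k\ge m}s^{k-m}h_ka_k^4 .
\]
\end{lemma}

\begin{proof}
Let $n\le k$. Suppose that the rows of $A_1$ and $A_2$ lie in $\calA_n$ and
those of $A_3$ lie in $\calA_k$. We claim that
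\begin{equation}\label{eq:step}
 |\Delta(A_1(I-M),A_2,A_3)|\lesssim Na_n^3a_k .
\end{equation}
The expression inside the absolute value is
$\sum_x\EE[((I-M)\tau^{\alpha_1})_xFD_x]$, where
\[
 D_x=\sum_z(A_1)_{zx}(A_2\tau^{\alpha_2})_z(A_3\tau^{\alpha_3})_z .
\]
With $\bar w_x=\sum_z|(A_1)_{zx}|$, we have $|\bar w|_1\le2N$ and
\[
 \|[D_x]_{x,0}\|_2\lesssim\bar w_xa_na_k,\qquad
 \|[D_x]_{x,1}\|_2\lesssim\bar w_x(e_na_k+e_ka_n),\qquad
 [D_x]_{x,2}\le\bar w_xe_ne_k .
\]
Apply Lemma~\ref{lem:cavity} to $FD_x$, with $r+4$ replicas, and sum over $x$.
The derivative acts only on $F$ and contributes $O(N\zeta^2a_na_k)$. The force
is
\[
 \sum_z\EE\bigl[F\,(A_1\hat f^{\alpha_1})_z(A_2\tau^{\alpha_2})_z
 (A_3\tau^{\alpha_3})_z\bigr]=O(Na_n^3a_k)
\]
by Lemmas~\ref{lem:linear} and~\ref{lem:force}. The remainder is at most a
constant times
\[
 N\bigl((a_1^3+\zeta^2)a_na_k+a_1(e_na_k+e_ka_n)+e_ne_k\bigr),
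\]
which is $O(Na_n^3a_k)$ by~\eqref{eq:scales}. This proves~\eqref{eq:step}. The
same bound holds with the three slots permuted.

First raise the exponents in the last two slots alternately from $1$ to $m$.
The rows of $P^m$ lie in $h_m\calA_m$, so~\eqref{eq:step} gives
\[
 |\Delta(P^m,M,M)-\Delta(P^m,M^m,M^m)|
 \lesssim Nh_ma_m\sum_{n<m}a_n^3\lesssim Nmh_ma_m^4 .
\]
Next put $\Delta_k=\Delta(P^k,M^k,M^k)$. Since $P^kM=sP^{k+1}$,
\begin{align*}
 \Delta_k-s\Delta_{k+1}={}&\Delta(P^k(I-M),M^k,M^k)
 +\Delta(P^kM,M^k(I-M),M^k)\\
 &+\Delta(P^kM,M^{k+1},M^k(I-M)).
\end{align*}
By~\eqref{eq:step}, this is $O(Nh_ka_k^4)$. Multiply by $s^{k-m}$ and sum over
$k\ge m$. The sum telescopes to $\Delta_m$ because $P^k\to0$.
\end{proof}

\begin{proposition}[Gaussian comparison]\label{prop:gaussian}
If $\Theta$ is sufficiently small in terms of $B$, then
\[
 |\E_{S,\gamma}\av F-\E_{\Pi,\gamma}\av F|\lesssim\Theta^{1/3}.
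\]
\end{proposition}

\begin{proof}
Let $\bar\beta=\max\{1,\beta\}$ and $t=\lceil N^{1/3}\rceil$. The rows of
$P^k$ have $\ell^1$ norm at most $2h_k$, so~\eqref{eq:pn} gives
\[
 h_{k+t}\le2h_k\,Np_t\le2\sqrt{3\Theta}\,h_k .
\]
Since $\bar\beta^{2t}\lesssim1$, we have
$\bar\beta^{2t}h_{k+t}\le h_k/2$ when $\Theta$ is small.
Also~\eqref{eq:pn} gives $\sum_kh_k\lesssim(N\Theta)^{1/3}$. Hence
\begin{equation}\label{eq:total}
 N\sum_k\bar\beta^{2k}h_ka_k^4\lesssim N\sum_{k\le t}h_ka_k^4
 \lesssim N\sum_k\rho_k^4+N\zeta^4\sum_kh_k\lesssim\Theta^{1/3}.
\end{equation}
The same decay justifies the telescoping identity
\begin{equation}\label{eq:resolvent}
 P=\sum_{m\ge1}(\beta^2s)^{m-1}(I-K)P^m .
\end{equation}

Fix $m$ and a pair $\alpha$ occurring in~\eqref{eq:ds}. Write $A=P^m$ and omit
the superscript $\alpha$. Since $\tau_x^2=1$,
\[
 ((I-K)\tau,A\tau)=\tr A-\beta^2\sum_xA_{xx}\tau_x\phi_x
 +\sum_x((I-K)\tau)_x(A^\circ\tau)_x .
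\]
We multiply by $F$ and use Lemma~\ref{lem:cavity} with $r+2$ replicas. Taking
$D=F\phi_x$ gives $\EE[F\tau_x\phi_x]=O(a_1^2)$. As $|A_{xx}|\le h_me_m$, the
middle sum contributes $O(Nh_me_ma_1^2)$.

In the last sum take $D=F\,(A^\circ\tau)_x$. Its second factor contains no
variable at $x$, so the remainders add up to $O(Nh_ma_ma_1^3)$. The columns of
$A$ sum to zero, so the derivatives add up to
\[
 \zeta^2\,\EE\Bigl[\frac{\partial F}{\partial Q_\alpha}
 \sum_x(A^\circ\tau)_x\Bigr]
 =-\zeta^2\,\EE\Bigl[\frac{\partial F}{\partial Q_\alpha}
 \sum_xA_{xx}\tau_x\Bigr]=O(Nh_me_m\zeta^2).
\]
In the force, replacing $A^\circ$ by $A$ costs $O(Nh_me_ma_1^2)$. We have
$e_m\le a_1a_m$ and $a_1^3\le ma_m^3$. Thus
\[
 \EE[F\,((I-K)\tau^\alpha,P^m\tau^\alpha)]
 =\tr(P^m)\,\EE F+\EE[F\,(f^\alpha,P^m\tau^\alpha)]+O(Nmh_ma_m^4).
\]
The first term on the right does not depend on $\alpha$, and it cancels
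in~\eqref{eq:ds}. The second is a bounded linear combination of forms
$\Delta(P^m,M,M)$. By~\eqref{eq:resolvent} and Lemma~\ref{lem:cubic},
\[
 \Bigl|\frac d{ds}\EE F\Bigr|
 \lesssim N\sum_m(\beta^2s)^{m-1}
 \Bigl(mh_ma_m^4+\sum_{k\ge m}s^{k-m}h_ka_k^4\Bigr)
 \lesssim N\sum_kks^{k-1}\bar\beta^{2k}h_ka_k^4 .
\]
The numbers $h_k$ and $a_k$ do not depend on $s$. Integrate over $s\in[0,1]$
and apply~\eqref{eq:total}.
\end{proof}

\section{Replacement of the coupling law}\label{sec:law}

Now fix $s=1$, so that $K=\beta^2S$. Let $\nu$ be a bounded $b$-admissible
law, and let $\EE_t$ refer to independent couplings with law
$(1-t)\gamma+t\nu$. For a set $I$ of two or four replicas, put
\[
 \Xi^I=\sum_{\{x,y\}}K_{xy}^2\prod_{\ell\in I}\sigma_x^\ell\sigma_y^\ell,
 \qquad\Xi=\Xi^{\{1,2\}},\qquad\delta=Na_1^2e_1 .
\]
Since $N\rho_1^4\lesssim\Theta$ and $\max_{x,y}S_{xy}\le e_1\le a_1^2$,
\begin{equation}\label{eq:delta}
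 \delta\lesssim\Theta^{1/2}+N^{-2/3},\qquad
 \sum_{\{x,y\}}K_{xy}^3\lesssim Ne_1^2\le\delta .
\end{equation}

The following is the expansion of~\cite[Sections~2--3]{Pei}, with edge weights
and with a remainder that keeps the expectation of $|A|$.

\begin{lemma}[Weighted fourth-order expansion]\label{lem:fourth}
There are coefficients $\tilde c_I=O(1)$, indexed by the subsets of
$\{1,\ldots,r+4\}$ of size two or four, such that every deterministic function
$A$ of $r$ replicas satisfies
\[
 \frac d{dt}\EE_tA=\sum_I\tilde c_I\,\EE_t[A\,\Xi^I]+O(\delta\,\EE_t|A|).
\]
\end{lemma}

\begin{proof}
Fix an edge $\{x,y\}$ and all other couplings. Let $g(z)$ and $\bar g(z)$ be
$\av A$ and $\av{|A|}$ when $J_{xy}=z$. With
$b_\ell=\sigma_x^\ell\sigma_y^\ell$, repeated differentiation gives
\[
 g^{(k)}=K_{xy}^{k/2}\av{A\,\mathcal D_k},\qquad
 \mathcal D_k=\prod_{j=r}^{r+k-1}\Bigl(\sum_{\ell\le j}b_\ell-jb_{j+1}\Bigr).
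\]
Hence $|g^{(6)}|\lesssim K_{xy}^3\bar g$, and
$\bar g(z)\le e^{C|z-z'|}\bar g(z')$. The moments of $\nu$ and $\gamma$ up to
order five agree, except possibly the fourth. Put
$\kappa_4=\int z^4\,d\nu-3$. Taylor's formula gives
\[
 \int g\,d(\nu-\gamma)=\frac{\kappa_4}{24}g^{(4)}(0)+O(K_{xy}^3\bar g(0)).
\]
The mixture law is centered, so replacing $g^{(4)}(0)$ by its mixture average
costs another $O(K_{xy}^3\bar g(0))$. Moreover, $\bar g(0)$ is at most a
constant times the mixture average of $\bar g$.

After reduction by $b_\ell^2=1$, the monomials of $\mathcal D_4$ have degree
zero, two or four. The constant term vanishes, which is Chen's cancellation.
Indeed, it is the mean of $\mathcal D_4$ under independent fair signs, and
this is a fourth derivative of $\av1=1$ at zero couplings. The derivative of
$\EE_tA$ is the sum over edges of $\int g\,d(\nu-\gamma)$, averaged over the
other couplings. Now use~\eqref{eq:delta}.
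\end{proof}

On the complete graph $\sum K_{xy}^2$ is bounded, and Gronwall's inequality
compares all nonnegative observables. For our profiles that sum can be a power
of $N$. We show instead that $\Xi$ stays small along the mixture.

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
First consider $t=0$. Let $X=(\tau,S\tau)=\sum_x\tau_x\phi_x$, and let $p$ be
an even integer. Apply~\eqref{eq:linear} to $\Phi=\phi_xX^{p-1}$ and sum over
$x$:
\[
 \EE_0X^p\le\EE_0[(\beta^2|\phi|_2^2+\tr S)X^{p-1}]
 +2p\,\EE_0[|\phi|_2^2X^{p-2}].
\]
Lemma~\ref{lem:linear} gives $\||\phi|_2^2\|_p\lesssim pNa_1^2$. Also
$\tr S\le Na_1^2$ and $Na_1^2\ge1$. It follows that
$\|X\|_p\lesssim pNa_1^2$. Since $K_{xy}^2\le4e_1S_{xy}$, positivity gives
$\|\Xi\|_p\lesssim p\delta$. Hence, for some constant $c>0$,
\begin{equation}\label{eq:Xi0}
 \EE_0\cosh(2c\,\Xi/\delta)\le2 .
\end{equation}

For every $t$ and every integer $p\ge1$, we have
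$0\le\EE_t(\Xi^I)^p\le\EE_t\Xi^p$. To see this, expand the power and use
$\av{\sigma_A}^4\le\av{\sigma_A}^2$. We also need the elementary bound
\[
 |y|\cosh\lambda x\le|x|\cosh\lambda x+|y|\cosh\lambda y
 \le x\sinh\lambda x+y\sinh\lambda y+2\qquad(\lambda\ge1).
\]
Let $Y$ be either $0$ or $Q_{12}$, and put
$G(t,\lambda)=\EE_t[\cosh\lambda\Xi+\cosh\lambda Y]$. These two facts and
Lemma~\ref{lem:fourth} give $\partial_tG\le C_2(\partial_\lambda G+G)$ for
$\lambda\ge1$. Integrating along the lines on which $\lambda+C_2t$ is
constant, we obtain
\begin{equation}\label{eq:transport}
 G(t,\lambda)\le e^{C_2}G(0,\lambda+C_2)\qquad(0\le t\le1,\ \lambda\ge1).
\end{equation}
By~\eqref{eq:delta}, we may assume that $c/\delta\ge1+C_2$.

Take $Y=Q_{12}$ and $\lambda=1$ in~\eqref{eq:transport}. The right side is
bounded by~\eqref{eq:Xi0} and Theorem~\ref{thm:tail}. This
proves~\eqref{eq:exponential}.

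Next take $Y=0$ and $\lambda=c/\delta$. This gives
$\EE_t(\Xi^I)^2\le\EE_t\Xi^2\lesssim\delta^2$ for all $t$. By
Lemma~\ref{lem:fourth}, $|\EE_1F-\EE_0F|\lesssim\delta\|F\|_\infty$. Together
with~\eqref{eq:delta} and Proposition~\ref{prop:gaussian}, this
proves~\eqref{eq:comparison}. For $\nu=\gamma$, the two assertions follow
directly from Proposition~\ref{prop:gaussian} and Theorem~\ref{thm:tail}.
\end{proof}

\section{The quenched limit and the susceptibility}

We prove Corollary~\ref{cor:limit}. As in~\cite[Section~4]{Pei}, disjoint
replica pairs identify the limit and a tail bound supplies compactness.

For each $C$, the set $\{\mu:\int e^{|x|}\,d\mu\le C\}$ is compact for
$\mathsf W_2$. By~\eqref{eq:exponential} and Markov's inequality, the laws of
$\mu_N$ are tight. Jensen's inequality and~\eqref{eq:exponential} also give
\begin{equation}\label{eq:moments}
 \sup_N\E\Bigl(\int x^2\,d\mu_N\Bigr)^p<\infty\qquad(1\le p<\infty).
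\end{equation}
Thus $\mathsf W_2(\mu_N,\delta_0)^2$ is uniformly integrable, and the laws are
relatively compact for $\mathcal W_2$.

For $\varphi_1,\ldots,\varphi_m$ with finite $C^2$ norms,
\[
 \prod_{j=1}^m\int\varphi_j\,d\mu_N
 =\Bigl\langle\prod_{j=1}^m\varphi_j(Q_{2j-1,2j})\Bigr\rangle .
\]
By~\eqref{eq:comparison} and the Du--Huang theorem, the expectation of this
product converges to $\E\prod_j\int\varphi_j\,d\mathfrak P$. Such products
span an algebra of bounded continuous functions that separates the points of
the Polish space $\calP_2(\R)$, so they determine laws on that space. Every
subsequential limit is therefore $\Law(\mathfrak P)$.

Finally, $N^{-4/3}\sum_{x,y}\av{\sigma_x\sigma_y}^2=\int x^2\,d\mu_N$ is a
$\mathsf W_2$-continuous function of $\mu_N$. It converges in distribution,
and~\eqref{eq:moments} upgrades this to convergence in every $\mathsf W_p$.
\qed

\section{The range threshold on the torus}

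In this section $S$ is the profile~\eqref{eq:band}, $\beta=1$, and constants
may depend on $d$.

\begin{proof}[Proof of Theorem~\ref{thm:torus}(a)]
The eigenvalues of $S$ are $\prod_{j\le d}\hat s(k_j)$, where
$-L/2<k_j\le L/2$ and
\[
 \hat s(k)=\frac1{2W+1}\sum_{|j|\le W}\cos\frac{2\pi jk}L
 =\frac{\sin((2W+1)\pi k/L)}{(2W+1)\sin(\pi k/L)} .
\]
If $(2W+1)|k|\le L$, then $0\le\hat s(k)\le1-cW^2k^2/L^2$. Otherwise
$|\hat s(k)|\le L/(2(2W+1)|k|)$. In both cases
$|\hat s(k)|\le(1+\kappa^2k^2)^{-1/2}$, with $\kappa=c'W/L\le1$. For $n\ge4$,
\[
 \Sigma_n:=\sum_{k\in\Z\setminus\{0\}}(1+\kappa^2k^2)^{-n/2}
 \le(1+\kappa^2)^{-n/4}\int_\R(1+\kappa^2k^2)^{-n/4}\,dk
 \le\frac{Ce^{-cn\kappa^2}}{\kappa\sqrt n}.
\]
Fourier inversion gives $Np_n\le(1+\Sigma_n)^d-1$. For $n<4$ we use
$p_n\le p_1\le W^{-d}$. Hence, for all $n\ge1$,
\[
 p_n\le CW^{-d}n^{-d/2}e^{-cnW^2/L^2}.
\]
Substituting in~\eqref{eq:Theta} gives
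\[
 \Theta(S)\le C\begin{cases}
 L^{6-d}W^{-6},&d=1,2,\\
 L^3W^{-6}\log L,&d=3,\\
 L^dW^{-2d},&d\ge4.
 \end{cases}
\]
Under each hypothesis this tends to zero, and Corollary~\ref{cor:limit}
applies.
\end{proof}

For the converse we split the susceptibility into near and far correlations.
Lemma~\ref{lem:laplace} bounds the near part. The far part is a response to a
weak local field, and the cubic term prevents that response from spreading.

\begin{proof}[Proof of Theorem~\ref{thm:torus}(b)]
Put $\omega=N^{1/6}W/L$, which tends to zero by hypothesis. Fix
$\eta\in(0,1/6)$, and let $U_j=\{x:|x|_\infty\le j\eta L\}$ for $j=1,2,3$.
Take $L$ so large that $W\le\eta L$ and $\omega\le1$. Write
$X_U=\sum_{x\in U}\tau_x$. Translation invariance gives
\begin{equation}\label{eq:split}
 N|U_1|\,\EE R_{12}^2=\EE[X_{U_1}X_{U_2}]+\EE[X_{U_1}X_{V\setminus U_2}].
\end{equation}

Apply Lemma~\ref{lem:laplace} with $U=U_3$ and $\lambda=|U_3|^{-2/3}$. Since
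$S^\circ\one_{U_3}\ge\frac12\one_{U_2}$, positivity gives
\begin{equation}\label{eq:near}
 \EE[X_{U_1}X_{U_2}]\le\EE X_{U_2}^2\le C|U_3|^{4/3}\le C'|U_1|^{4/3}.
\end{equation}
These constants do not depend on $\eta$.

For the other term, add Gaussian fields with variances $v=t\one_{U_1}$, where
$0\le t\le N^{-2/3}$. Let $m_x(t)\ge0$ be the resulting expectation of
$\tau_x$, and put $\psi(t)=\sum_{x\notin U_2}m_x(t)$. By~\eqref{eq:ibp} and
spin-flip symmetry at $t=0$,
\[
 \psi(0)=0,\qquad\psi'(0)=\EE[X_{U_1}X_{V\setminus U_2}].
\]
Positivity and~\eqref{eq:laplace} with $\lambda=N^{-2/3}$ give
$\|X_U\|_4\le\|X_V\|_4\le CN^{2/3}$ for every $U$ and every such $t$. Hence
$\sum_xm_x(t)\le CN^{2/3}$. Two applications of~\eqref{eq:ibp} also give
$|\psi''(t)|\le CN^2$.

Take $A=\varnothing$ in~\eqref{eq:correlation} and use~\eqref{eq:CS}. This
gives $m_x+c_0(\EE q_x^{12})^2\le\EE q_x^{12}$ in the model with fields. In
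particular $m_x\le\EE q_x^{12}$, and so
\begin{equation}\label{eq:absorption}
 m_x+c_0m_x^2\le v_x+(Sm)_x .
\end{equation}
Choose a smooth function $\chi:(\R/\Z)^d\to[0,1]$ that vanishes on
$\{|z|_\infty\le\eta\}$ and equals one outside $\{|z|_\infty\le2\eta\}$. Set
$\chi_x=\chi(x/L)$. The steps of the walk are symmetric, so
$|S\chi-\chi|_\infty\le C_\eta W^2/L^2$. Multiply~\eqref{eq:absorption} by
$\chi_x$ and sum over $x$. Since $\chi_xv_x=0$,
\[
 c_0\sum_{x\notin U_2}m_x^2\le(S\chi-\chi,m)\le C_\eta\frac{W^2}{L^2}N^{2/3}.
\]
By Cauchy--Schwarz, $\psi(t)\le C_\eta\,\omega N^{2/3}$. Taylor's formula at
$t=\sqrt\omega\,N^{-2/3}$ now gives
\begin{equation}\label{eq:far}
 \psi'(0)\le\frac{\psi(t)}t+CN^2t\le C_\eta\sqrt\omega\,N^{4/3}.
\end{equation}

We have $|U_1|\asymp\eta^dN$. Inserting~\eqref{eq:near} and~\eqref{eq:far}
in~\eqref{eq:split}, we conclude that the zero-field model satisfies
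\[
 N^{2/3}\EE R_{12}^2\le C\eta^{d/3}+C_\eta\sqrt\omega .
\]
Let $L\to\infty$ and then $\eta\to0$.
\end{proof}

\end{document}
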